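\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amssymb,enumerate}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\one{\mathbf{1}}
\def\T{\intercal}
\def\Diag{\operatorname{Diag}}
\def\Tr{\operatorname{Tr}}
\def\tW{\widetilde W}
\def\tJ{\widetilde J}
\headers{The Exactness Order of Gaussian BQPs}{}
\title{The Exactness Order of Moment--SOS Relaxations for Gaussian Binary Quadratic Programs with a Strong Field or a Planted Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank solvers for moment relaxations of binary quadratic programs work best when the relaxation has a strictly complementary rank-one solution. We determine, up to a subpolynomial factor, the relaxation order at which such a solution appears in two Gaussian models with $q$ variables. The first has standard Gaussian quadratic coefficients and Gaussian linear coefficients of size $q^{(1+\alpha)/2}$. The second is maximum likelihood estimation in $\mathbb Z_2$ synchronization at signal-to-noise ratio $\sqrt{\alpha\log q}$. For fixed $0<\alpha<1$, the least exact order in both models is $q^{1-\alpha+o(1)}$ with high probability, and for fixed $\alpha\ge1$ it is $q^{o(1)}$. The least order with a strictly complementary rank-one solution obeys the same law. The upper bound comes from an explicit sum-of-squares certificate. The lower bound comes from a pseudoexpectation that improves on the true optimum by combining weakly held variables across many scales.
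\end{abstract}

\section{Introduction}
We study the binary quadratic program (BQP)
\begin{equation}\label{bqp}
\max_{x\in\{\pm1\}^q}\ H(x):=\tfrac12x^\T Jx+c^\T x,\tag{BQP}
\end{equation}
where $J$ is symmetric with zero diagonal. Write $x^A=\prod_{i\in A}x_i$. The moment relaxation of order $d$ \cite{Las} is the semidefinite program (SDP)
\begin{equation}\label{mom}
\begin{cases}
\max\limits_{L}&L(H)\\
\rm{s.t.}&\big(L(x^Ax^B)\big)_{|A|,|B|\le d}\succeq0,\quad L(1)=1,
\end{cases}\tag{MOM-$d$}
\end{equation}
where $L$ is a linear functional on functions on the cube. A feasible $L$ is called a \emph{pseudoexpectation of order $d$}. Its moment matrix has unit diagonal, and we denote the size of this matrix by $n$. The dual SDP searches for the Gram matrix of a sum-of-squares (SOS) certificate. The relaxation is \emph{exact} if its value is $\max H$, or equivalently if it has a rank-one solution. That solution is \emph{strictly complementary} if some optimal Gram matrix has rank $n-1$.

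Wang, Hu, and Xia \cite{WHX} built a Riemannian solver on the assumption that such SDPs have low-rank solutions, and proved a locking theorem at a strictly complementary rank-one solution. They observed a solution of this kind at order two on all their dense Gaussian instances with $q\le80$. Hypotheses of the same type underlie other recent analyses \cite{DLY,Kang}. This raises the question of how large $d$ must be for the hypothesis to hold as $q$ grows.

We answer it for two families. Let $W$ be symmetric with zero diagonal and independent entries $W_{ij}\sim\mathcal N(0,1/q)$ for $i<j$. Fix $\alpha>0$.

\smallskip\noindent\textbf{Model F (strong field).} Here $J=W$, and the $c_i\sim\mathcal N(0,q^\alpha)$ are independent of each other and of $W$. We set $\lambda=0$. After rescaling, this is the dense benchmark of \cite{WHX} with its linear term multiplied by $2q^{(1+\alpha)/2}$.

\smallskip\noindent\textbf{Model S (planted signal).} Here $J=W+\frac\lambda q(\one\one^\T-I)$ with $\lambda=\sqrt{\alpha\log q}$, and $c=0$. We fix $x_1=1$ to remove the sign symmetry. This is maximum likelihood estimation in Gaussian $\mathbb Z_2$ synchronization, with the planted vector taken to be $\one$ without loss of generality.

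\begin{theorem}[Exactness order]\label{main}
Fix $\alpha>0$ and $\varepsilon>0$. In Model F and in Model S, the following hold with probability tending to one as $q\to\infty$.
\begin{enumerate}[(i)]
\item For every $d\ge q^{\max\{1-\alpha,0\}+\varepsilon}$, \eqref{mom} has a unique solution, which has rank one and is strictly complementary.
\item If $\alpha<1$, then for every $d\le q^{1-\alpha-\varepsilon}$ the value of \eqref{mom} is strictly larger than $\max H$. In particular, no solution has rank one.
\end{enumerate}
\end{theorem}

Thus, for $0<\alpha<1$, the first exact relaxation has matrix size $\exp(q^{1-\alpha+o(1)})$. The exponent has a simple interpretation. Put
\[
\varphi:=(2\pi)^{-1/2}q^{-\alpha/2}.
\]
At the optimum, the $k$ variables that are cheapest to flip cost about $k/(q\varphi)$ each, while their mutual interaction has norm about $\sqrt{k/q}$. The two quantities balance at $k=q\varphi^2\asymp q^{1-\alpha}$. Our proof turns this balance into a statement about SOS degree in three steps.

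$\bullet$ We count the variables with a small flip cost at the true optimum. For $\alpha<1$, the count is accurate down to costs slightly above $\varphi$, although the optimum has no explicit description.

$\bullet$ We build an exact certificate. A decision tree reads about $q\varphi^2$ variables, and spectral and subsampling inequalities control the others.

$\bullet$ We beat the true optimum at slightly smaller orders. Randomizing the weakest variables has a cost. Each dyadic scale of stronger variables returns a fixed gain, and the sum over scales exceeds that cost.

In the worst case, the exactness order of a BQP is about $q/2$ \cite{FSP,Lau}. For Model S, Bandeira \cite{Ban} showed that order one returns the planted vector when $\alpha>2$. For $\alpha<2$ the optimum is no longer the planted vector. Rounding the first-order solution still gives the optimal error exponent \cite{FC}, but this does not certify the optimum. Tightness without exact recovery was raised as a general problem in \cite{BKS}. With neither field nor signal, a constant-factor gap is known at orders two and three \cite{KB,Kun,MRX} and up to order $q^\delta$ for a small $\delta>0$ \cite{GJJPR}. Those results do not decide exactness in our models, where the relative gap tends to zero already at order one.

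The lower bound uses pseudocalibration \cite{BHK} with a hidden-direction planting of the kind used in \cite{DKS,GJJPR}. For positivity we use the principle that noise brings a positive semidefinite (PSD) matrix-valued function close to a PSD polynomial of low degree. This principle is proved on the cube in \cite[Theorem~3.4]{BI}; see also \cite{HKP,KL,LRS}. We need a Gaussian version for sums of squares and prove it in full. Our subsampling step is related to the certificates of \cite{DKWB}, and the balance above is familiar from stability arguments for spin glasses \cite{PP}.

Section~\ref{prelim} fixes notation. Section~\ref{count} counts weak variables, and Section~\ref{upper} proves Theorem~\ref{main}(i). Section~\ref{noise} contains the positivity theorem, which Section~\ref{lower} uses to prove Theorem~\ref{main}(ii). Section~\ref{concl} lists open questions.

\section{Notation and preliminaries}\label{prelim}
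For a matrix, $\|\cdot\|$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. Constants $C,c'>0$ may change between lines and depend on fixed parameters, and $q$ is always large. An event is \emph{negligible} if its probability is $O(q^{-10})$.

Let $\Sigma_d$ be the cone of functions on the cube that are sums of squares of polynomials of degree at most $d$. We write $f\succeq_dg$ if $f-g\in\Sigma_d$. The cone $\Sigma_d$ is preserved by fixing variables, contains every nonnegative function of $d$ variables, and satisfies $\Sigma_d\Sigma_e\subseteq\Sigma_{d+e}$.

The maximizer $x^\star$ is almost surely unique. In Model S it is sometimes convenient to release $x_1$ and choose the sign of $x^\star$ so that $\one^\T x^\star\ge0$. Define
\[
\tJ_{ij}=x_i^\star J_{ij}x_j^\star,\qquad \tW_{ij}=x_i^\star W_{ij}x_j^\star,\qquad h_i=x_i^\star(Jx^\star+c)_i\ge0.
\]
We call $h_i$ the \emph{stability} of variable $i$ and put $N(t)=|\{i:h_i\le t\}|$. In the flip variables $b_i=(1-x_ix_i^\star)/2\in\{0,1\}$,
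\begin{equation}\label{gap}
f(b):=\tfrac12\big(H(x^\star)-H(x)\big)=h^\T b-b^\T\tJ b.
\end{equation}
We write $|b|=\sum_ib_i$.

The standard tail bound for Gaussian matrices \cite{Ver} and a union bound show that, outside a negligible event,
\begin{equation}\label{norm}
\|W\|_2\le3,\qquad \|W_{A,B}\|_2\le C\sqrt{(|A|+|B|)\log q/q}\quad\text{for all }A,B.
\end{equation}
The same bounds then hold for $\tW$.

\begin{lemma}\label{weighted}
Assume \eqref{norm}. Let $(a_j)_{j\in U}$ satisfy $a_j\ge a_{\min}>0$ and $|\{j:a_j\le t\}|\le q\psi t$ for all $t>0$. Then
\[
\big\|\Diag(a)^{-1/2}\,\tW_{U,U}\Diag(a)^{-1/2}\big\|_2\le C(\log q)^{3/2}\sqrt{\psi/a_{\min}}.
\]
\end{lemma}
\begin{proof}
Sort the weights increasingly, and let block $l$ consist of the ranks in $[2^l,2^{l+1})$. Its weights are at least $2^l/(q\psi)$. By \eqref{norm}, for $k\le l$ the $(k,l)$ block of the scaled matrix has norm at most $C\sqrt{\psi\log q/a_{\min}}$. There are $O(\log q)$ block rows.
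\end{proof}

\section{Counting weak variables}\label{count}
Put $\bar\alpha=\min\{\alpha,1\}$.

\begin{proposition}\label{prop:count}
The following hold in both models.
\begin{enumerate}[(i)]
\item For fixed $0<\varepsilon<\bar\alpha/4$, with probability tending to one, $N(t)\le q^{1-\bar\alpha/2+\varepsilon}t$ for all $t\in[0,10]$.
\item If $\alpha<1$ and $\varphi\le t\le q^{-\alpha/4}$, then $\Prob\big(N(t)<\frac32q\varphi t\big)=O(\varphi/t+q^{-c'})$.
\end{enumerate}
\end{proposition}

We first separate one or two variables from the rest. Let $\mathcal I=\{i\}$ or $\mathcal I=\{i,j\}$. Write $\sigma$ for the variables in $\mathcal I$ and $x$ for the other $q_0=q-|\mathcal I|$ variables. Then
\begin{equation}\label{cavity}
H(\sigma,x)=H_0(x)+\sum_{l\in\mathcal I}\sigma_l\big(g_l^\T x+s_la(x)\big)+J_{ij}\sigma_i\sigma_j,
\end{equation}
where terms containing $j$ are omitted if $|\mathcal I|=1$. We maximize over $x\in\mathcal X$, with the following choices.

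In Model F, $g_l$ is row $l$ of $J$ outside $\mathcal I$, $s_l=c_l$, and $a\equiv1$. The set $\mathcal X$ is the whole cube. We put $\vartheta=0$ and $r=\log q$.

In Model S, $s_l$ is the sum of that row, $g_l$ is its projection onto $\one^\perp$, and $a(x)=\one^\T x/q_0$. We put $\vartheta=q^{-2\bar\alpha/5}$ and $r=\sqrt\vartheta\log q$. The set $\mathcal X$ consists of the vectors with at most $\vartheta q$ negative entries. This restriction changes the maximizer only on a negligible event. Indeed, a vector with $k\le q/2$ negative entries beats $\one$ with probability at most $\exp(-\lambda^2k(1-k/q)/2)$, and there are at most $(eq/k)^k$ such vectors. Summing separately over $\vartheta q<k\le q/10$ and $q/10<k\le q/2$ gives a negligible total.

In both models $a(x)\in[1-3\vartheta,1]$ on $\mathcal X$, and each $s_l$ is independent of all other data in \eqref{cavity}. Its density is at most $q^{-\alpha/2+o(1)}$ on $[-20-r,20+r]$, and equals $\varphi(1+O(q^{-c'}))$ on $[-2r,2r]$. Let $x^0$ maximize $H_0$ on $\mathcal X$, and define
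\[
G(w)=\max_{x\in\mathcal X}\big[H_0(x)-H_0(x^0)+w^\T(x-x^0)\big]\ge0.
\]

\begin{lemma}\label{response}
If $\alpha<1$ and $w=\sum_{l\in\mathcal I}k_lg_l$ with fixed integers $|k_l|\le2$, then $\E G(w)=O(\varphi)$.
\end{lemma}
\begin{proof}
The vector $w$ is centered, is independent of $H_0$, and has covariance at most $(8/q)I$. Hence $\E G(w)=\E\max_{\mathcal X}(H_0+w^\T x)-\E\max_{\mathcal X}H_0$.

In Model F, adding $w$ has the same effect in law as multiplying $c$ by a factor in $[1,1+4q^{-1-\alpha}]$. So $\E G(w)\le4q^{-1-\alpha}\sum_l\E|c_l|=O(\varphi)$.

In Model S, let $F(\theta)$ be the value of $\E\max_{\mathcal X}(H_0(x)-H_0(\one))$ when $W$ is replaced by $\theta W$. This function is convex and nonnegative. If $x,x'\in\mathcal X$ differ in $k$ places, then $H_0(x)-H_0(x')$ has variance $4k(q_0-k)/q\ge2k$, while $w^\T(x-x')$ has variance at most $32k/q$. The Sudakov--Fernique inequality says that, among Gaussian vectors with the same mean, larger increment variances give a larger expected maximum \cite{Vit}. Together with convexity, it gives
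\[
\E G(w)\le F(1+8/q)-F(1)\le\frac{8\lambda^2}{q}F(1+\lambda^{-2}).
\]
Let $J'$ be the coupling matrix at $\theta=1+\lambda^{-2}$, with row sums $s'_l$. The vector with negative set $A$ has relative value $-2\sum_{l\in A}s'_l+2\cdot\one_A^\T J'\one_A$. Under \eqref{norm}, we have $\one_A^\T J'\one_A\le|A|/\lambda$ for $|A|\le\vartheta q$. The negligible event contributes $O(1/q)$ by Cauchy--Schwarz. Therefore
\[
F(1+\lambda^{-2})\le2q\,\E(1/\lambda-s'_l)_++O(1/q).
\]
The mean of $s'_l$ lies $z=\lambda-O(1/\lambda)$ standard deviations above $1/\lambda$. So the last expectation is $O(e^{-z^2/2}/z^2)=O(\varphi/\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $\Delta(s_i)$ be the maximum of \eqref{cavity} with $\sigma_i=1$ minus the maximum with $\sigma_i=-1$. It increases in $s_i$ with slope at least $2(1-3\vartheta)$. Flipping $\sigma_i$ alone shows that $|\Delta|\le2h_i$. Thus, given all other data, the event $h_i\le t$ confines $s_i$ to an interval of length at most $2t/(1-3\vartheta)$.

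Up to an error $2\lambda/q$, $\Delta(0)$ is an odd function of the centered Gaussian vector $(g_i,W_{ij})$. Its Lipschitz constant is $O(\sqrt q)$ in Model F. In Model S it is $O(\sqrt{\vartheta q})$, because $g_i^\T x=g_i^\T(x-\one)$. By Gaussian concentration, outside a negligible event $|\Delta(0)|\le r$, and likewise $|g_i^\T x^0|\le r$. In that case $h_i\le t$ forces
\begin{equation}\label{loc}
|s_i|\le\frac{2t+r}{2(1-3\vartheta)}.
\end{equation}
Hence $\Prob(h_i\le t)\le q^{-\alpha/2+o(1)}t+O(q^{-10})$ for $t\le10$. Apply Markov's inequality at $t=10\cdot2^{-k}$, stopping at the first value below $1/q$, where the claimed bound is less than one. This proves (i).

For (ii), note that $t\le r$ and $\vartheta r+q^{-1/2}=o(\varphi)$. Let $R=|J_{ij}|+\sum_wG(w)$, summed over the at most $25$ vectors of Lemma~\ref{response}. Then $R$ is independent of the $s_l$, and $\E R=O(\varphi)$. Let $(\sigma,x)$ be the maximizer and put $w_\sigma=\sum_l\sigma_lg_l$. The inequality $H(\sigma,x)\ge H(\sigma,x^0)$ gives
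\[
\pm g_i^\T(x-x^0)\le G(w_\sigma\pm g_i)+3\vartheta\sum_{l\in\mathcal I}|s_l|.
\]
Since $h_i=|g_i^\T x+s_ia(x)+J_{ij}\sigma_j|$, we obtain
\begin{equation}\label{approx}
\big|\,h_i-|s_i+g_i^\T x^0|\,\big|\le R+6\vartheta\sum_{l\in\mathcal I}|s_l|.
\end{equation}

Take $|\mathcal I|=1$. If $|g_i^\T x^0|\le r$, then $|s_i+g_i^\T x^0|\le t-R-12\vartheta r$ implies $h_i\le t$. Together with the interval bound and \eqref{loc}, this yields
\[
\Prob(h_i\le t)=2\varphi t\,\big(1+O(\varphi/t+q^{-c'})\big).
\]
Take $|\mathcal I|=2$. Outside a negligible event, $h_i,h_j\le t$ implies $|s_i|,|s_j|\le2r$ by \eqref{loc}, and then $|s_j+g_j^\T x^0|\le t+R+24\vartheta r$ by \eqref{approx}. Integrating over $s_i$ with the interval bound, and then over $s_j$, gives
\[
\Prob(h_i\le t,\ h_j\le t)\le(2\varphi t)^2\big(1+O(\varphi/t+q^{-c'})\big).
\]
As $q\varphi t\ge q^{1-\alpha}/(2\pi)$, Chebyshev's inequality proves (ii).
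\end{proof}

\section{An exact certificate}\label{upper}
Fix $0<\varepsilon<\bar\alpha/4$ and set
\[
\psi=q^{-\bar\alpha/2+\varepsilon},\qquad \bar t=\psi q^\varepsilon=o(1),\qquad k_0=\lceil q\psi\bar t\rceil=\lceil q^{1-\bar\alpha+3\varepsilon}\rceil.
\]
Throughout this section we assume \eqref{norm} and $N(t)\le q\psi t$ on $[0,10]$. In Model S we release $x_1$ and assume $\one^\T x^\star\ge q/2$. These conditions hold with probability tending to one. Call a variable \emph{soft} if $h_i\le10$ and \emph{hard} otherwise.

A spectral bound is too weak for the interaction between soft and hard variables, so we treat it by subsampling.

\begin{lemma}\label{cross}
Let $b_{\rm s}$ and $b_{\rm h}$ be the restrictions of $b$ to any sets of soft and hard variables, respectively. Then
\[
|b_{\rm h}|+\tfrac{\bar t}8|b_{\rm s}|\succeq_{k_0+1}2b_{\rm h}^\T\tW b_{\rm s}.
\]
\end{lemma}
\begin{proof}
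Let the soft set have size $k_1$, where $1\le k_1\le10q\psi$, and let $A$ be a subset of size $k=\min\{k_0,k_1\}$. Fix the values $b_A$, and put $u=(k_1/k)b_A$ and $v=2\tW u$. Since $k_0k_1/k\le10q\psi$, \eqref{norm} gives, for every set $E$ with $|E|\le k_0$,
\[
\sum_{j\in E}v_j^2\le C\frac{k_0\log q}{q}\cdot\frac{k_1}{k}|u|\le C\psi\log q\,|u|\le\tfrac{\bar t}{80}|u|<k_0.
\]
So fewer than $k_0$ indices have $|v_j|>1$, and the bound applies to the set of all such indices. It follows that $|b_{\rm h}|+\frac{\bar t}8|u|\succeq_1v^\T b_{\rm h}$. Multiply by the indicator of the values $b_A$, sum over these values, and average over $A$. The average of $u$ is $b_{\rm s}$.
\end{proof}

\begin{lemma}\label{tree}
There is a decision tree of depth at most $2k_0$ such that, at each leaf and in the unread variables $b'$,
\begin{equation}\label{leaf}
f\succeq_{k_0+1}\tfrac{\bar t}2|b'|-\tfrac\lambda q|b'|^2.
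\end{equation}
\end{lemma}
\begin{proof}
First read $U_0=\{i:h_i\le\bar t\}$, which has size at most $k_0$. After reading a nonempty set $U_l$, read the set $U_{l+1}$ of unread indices $j$ with
\[
|(\tW b_{U_l})_j|>\bar t/(20\log q).
\]
Then $|U_{l+1}|\le|U_l|/2$. Otherwise, \eqref{norm} applied to $\lfloor|U_l|/2\rfloor+1$ of these indices would give $\bar t^{\,2}\le Ck_0(\log q)^3/q$, contradicting $\bar t=\psi q^\varepsilon$. So the tree reads at most $2k_0$ variables in at most $2\log q$ rounds.

At a leaf, let $a$ be the vector of values read, extended by zeros. Then
\[
f=f(a)+(h-2\tJ a)^\T b'-b'^\T\tJ b',\qquad f(a)\ge0.
\]
For unread $j$ we have $2|(\tJ a)_j|\le\bar t/5+4\lambda k_0/q\le h_j/4$. Split $b'$ into its soft and hard parts. Lemma~\ref{weighted} with weights $h_j>\bar t$, and \eqref{norm}, give
\[
\tfrac18h^\T b_{\rm s}\succeq_1b_{\rm s}^\T\tW b_{\rm s},\qquad 3|b_{\rm h}|\succeq_1b_{\rm h}^\T\tW b_{\rm h}.
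\]
Each $b_ib_j$ is its own square, so $\frac\lambda q|b'|^2\succeq_2b'^\T(\tJ-\tW)b'$. After these bounds and Lemma~\ref{cross} are used, a soft variable keeps a coefficient of at least $h_j/2\ge\bar t/2$. A hard variable keeps at least $\frac34\cdot10-4\ge\bar t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
We first show that $f\in\Sigma_d$ for some $d=O(k_0)$. In Model F we have $\lambda=0$, so it suffices to multiply \eqref{leaf} by the leaf indicators and sum.

In Model S we have $f(\one-b)=f(b)$. Run the tree on $b$ and then on $\one-b$, reading at most $4k_0$ variables in total. Fix a leaf of the combined tree. Let $q'\ge q/2$ be the number of unread variables and $\beta$ their average. In \eqref{leaf}, $|b'|$ is now $q'\beta$ plus a constant in $[0,2k_0]$. Since $\lambda k_0/q=o(\bar t)$, we obtain, with $\delta=\bar t/4$,
\[
f/q'\succeq_{k_0+1}g_+(\beta):=\delta\beta-\lambda\beta^2,\qquad f/q'\succeq_{k_0+1}g_-(\beta):=g_+(1-\beta).
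\]

We need a third bound for intermediate $\beta$. Put $z=b^\T x^\star/\one^\T x^\star$ and $w=b-z\one$. As $(\Diag(h)-\tJ)\one=0$ and $w^\T x^\star=0$,
\[
f=w^\T\big(\Diag(h)-\tW+\tfrac\lambda qI\big)w\succeq_17\|w\|^2-10\sum_{i\text{ soft}}w_i^2.
\]
Cauchy--Schwarz gives $4\succeq_1z^2$, and hence $10\succeq_1w_i^2$. Also $\|w\|^2\succeq_1\sum_{j\text{ unread}}(b_j-\beta)^2=q'\beta(1-\beta)$. Therefore
\[
f/q'\succeq_1g_0(\beta):=\beta(1-\beta)-\omega,\qquad\omega=2000\psi.
\]

Let $p=\lceil20\lambda\rceil$, $\pi_+=(1-\beta)^p$, $\pi_-=\beta^p$, and $\pi_0=1-\pi_+-\pi_-$. We claim that $g=\pi_+g_++\pi_-g_-+\pi_0g_0$ is nonnegative on $[0,1]$. By symmetry, assume $\beta\le1/2$. Then $p\beta\pi_+\le\pi_0\le p\beta$ and $\pi_-g_-\ge-\lambda\beta^p\ge-4\lambda\beta^2\pi_+$. Thus
\[
g\ge\pi_+(\delta\beta-5\lambda\beta^2)+\pi_0(\beta/2-\omega)\ge\pi_+\delta\beta+\pi_0(\beta/4-\omega).
\]
This is nonnegative if $\beta\ge4\omega$. Otherwise $\pi_+\ge1/2$, and $p\omega\le\delta/2$ proves the claim.

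By the Markov--Luk\'acs theorem, a polynomial that is nonnegative on $[0,1]$ is a sum of squares weighted by $1$, $\beta$, $1-\beta$, and $\beta(1-\beta)$, with no increase in degree. Since $\beta,1-\beta\in\Sigma_1$, the polynomials $\pi_\pm,\pi_0,g$ lie in $\Sigma_{p+2}$. Multiplying the three bounds by $\pi_+,\pi_-,\pi_0$ and adding them certifies $f$ at the leaf. Summing over leaves gives $f\in\Sigma_d$ with $d=O(k_0+\lambda)=O(k_0)$.

It remains to prove strict complementarity. Replace $f$ by $f-\eta|b|$ in Model F and by $f-\eta|b|(q-|b|)$ in Model S. For small $\eta>0$ the new function is nonnegative, by uniqueness of the optimum. The replacement perturbs $h$ and $\tW$ arbitrarily little and preserves the symmetry in Model S. The estimates above have slack, so they apply to the new function with the same partition of the variables.

In Model S, now fix $x_1=x_1^\star=1$, so that $b_1=0$ and $|b|(q-|b|)\succeq_2|b|$. In both models we get $f\succeq_d\eta|b|$. With $y=\one-2b$, we have $4\sum_{i\in A}b_i\succeq_d(1-y^A)^2$ for $|A|\le d$. Hence, for some $\eta'>0$,
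\[
f\succeq_d\eta'\sum_{0<|A|\le d}(1-y^A)^2,
\]
where $A$ ranges over sets of free variables. These $n-1$ polynomials $1-y^A$ are linearly independent. So $f$ has a PSD Gram matrix whose kernel is exactly the line spanned by the monomial vector of $x^\star$. Complementary slackness gives uniqueness. The argument applies to all larger $d$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Positivity after noise}\label{noise}
Let $Z$ be a standard Gaussian vector of any dimension. For a matrix-valued function $F$, put $\|F\|_{L^p}=(\E\|F(Z)\|^p)^{1/p}$. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, which multiplies the Hermite component of degree $k$ by $e^{-kt}$. We write $M_-$ for the negative part of a symmetric matrix $M$.

We use two standard facts. Hypercontractivity \cite{Jan} gives $\|P_tF\|_{L^p}\le\|F\|_{L^2}$ when $e^{2t}\ge p-1$. In particular, $\|F\|_{L^p}\le(p-1)^{D/2}\|F\|_{L^2}$ when $\deg F\le D$ and $p\ge2$. The Riesz--Thorin theorem holds for the norms $(\E\Tr(FF^*)^{p/2})^{1/p}$ \cite{PX}. Thus a linear map with norm at most $\epsilon$ for $p=2$ and at most $1$ for $p=\infty$ has norm at most $\sqrt\epsilon$ for $p=4$.

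\begin{theorem}\label{thm:noise}
Let $D\ge2$, and let $\mu$ be a symmetric $n\times n$ matrix polynomial. Suppose that $\E\langle\mu,BB^\T\rangle\ge0$ for every matrix polynomial $B$ with $n$ rows and degree at most $D$. Then, with absolute constants,
\[
\|(P_5\mu)_-\|_{L^2}\le C\sqrt n\,e^{-c'D/\log^2D}\,\|\mu\|_{L^2}.
\]
\end{theorem}

The proof splits the noise into pieces of doubling size and tests the degree in each piece against a slowly relaxing threshold. This schedule is borrowed from the coin-finding procedure of Grossman and Moshkovitz \cite{GM}.

\begin{proof}
We may assume that $D$ is large and $\|\mu\|_{L^2}=1$. Put
\[
\nu(t)=\|(P_t\mu)_-\|_{L^2}=\sup\big\{-\E\langle P_t\mu,X\rangle:X\succeq0,\ \|X\|_{L^2}\le1\big\}\le1.
\]
Fix such a function $X$ and let $B=X^{1/2}$, so that $\E\Tr B^4\le1$.

\emph{Step 1: decomposition.} Let $\ell$ be the largest integer with $1024\,\ell2^\ell\le D$. For $0\le j\le\ell$, define $p_j$, $\theta_j$, and $s_j$ by
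\[
p_j=2^{j-\ell-2},\qquad\theta_j=128\,j2^j,\qquad e^{-2s_j}=1-\sum_{i\le j}p_i.
\]
Then $0<s_j\le2p_j\le1/2$. With independent standard Gaussian vectors $Y_0,\dots,Y_\ell,Z$, let
\[
\widehat B=B\Big(\sum_j\sqrt{p_j}\,Y_j+e^{-s_\ell}Z\Big).
\]
Expand $\widehat B$ in Hermite polynomials of the $Y_j$. Let $\widehat B_j$ collect the terms for which $j$ is the first index such that the degree in $Y_j$ exceeds $\theta_j$. Let $G(Z)$ be the block row of coefficients of the terms with no such index.

The average of $\widehat B_j\widehat B_j^\T$ over $Y_0,\dots,Y_j$ is a PSD function $X_j$ of the standard Gaussian vector $e^{s_j}(\sum_{i>j}\sqrt{p_i}Y_i+e^{-s_\ell}Z)$. By orthogonality,
\begin{equation}\label{decomp}
P_{s_\ell}X=\sum_{j=0}^\ell P_{s_\ell-s_j}X_j+GG^\T.
\end{equation}
The Hermite component of $B$ of degree $k$ spreads its squared norm over the degrees in $(Y_0,\dots,Y_\ell,Z)$ according to the multinomial law with $k$ trials and probabilities $(p_0,\dots,p_\ell,e^{-2s_\ell})$.

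\emph{Step 2: the term $j=0$.} We have $X_0=\frac12\E(B'-B'')^2$, where $B',B''$ are copies of $\widehat B$ with independent values of $Y_0$, and the average is over these values. Since $-B''\preceq B'-B''\preceq B'$, Weyl's monotonicity gives $\Tr(B'-B'')^4\le\Tr B'^4+\Tr B''^4$. Jensen's inequality then yields $\|X_0\|_{L^2}\le\epsilon_0:=2^{-1/2}$.

\emph{Step 3: the terms $j\ge1$.} Consider total degree $k$. If $kp_0\ge128(j-\frac12)$, Chernoff's bound shows that the degree in $Y_{j-1}$ is at most $\theta_{j-1}$ with probability at most $\exp(-8\cdot2^j/j)$. Otherwise, the degree in $Y_j$ exceeds $\theta_j$ with at most that probability. Hence the linear map sending $B$ to the block row of Hermite coefficients of $\widehat B_j$ in $Y_0,\dots,Y_j$ has norm at most
\[
\epsilon_j:=\exp(-4\cdot2^j/j)
\]
for $p=2$. It has norm at most one for $p=\infty$, because $X_j\preceq P_{s_j}(BB^*)$ for every input $B$. Interpolating to $p=4$ and squaring gives $\|X_j\|_{L^2}\le\epsilon_j$.

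\emph{Step 4: the last term.} Write $G=G_0+G_1$, where $G_0$ is the part of degree at most $D$. Since $p_\ell=1/4$ and $\theta_\ell\le D/8$, Chernoff's bound gives $\|G_1\|_{L^2}\le e^{-D/64}\|B\|_{L^2}$. Also $\|G\|_{L^4}\le\|B\|_{L^4}\le n^{1/4}$. For $p=2+1/64$, hypercontractivity gives $\|G_0\|_{L^p}\le e^{D/128}n^{1/4}$. It also gives $\|P_s\mu\|_{L^{258}}\le1$ for $s\ge3$.

The function $P_s(G_0G_0^\T)$ is an average of squares of polynomials of degree at most $D$, so it pairs nonnegatively with $\mu$. Apply H\"older's inequality with exponents $258,p,2$ to $GG^\T-G_0G_0^\T=GG_1^\T+G_1G_0^\T$. We obtain
\[
-\E\langle P_s\mu,GG^\T\rangle\le2\sqrt n\,e^{-D/128}\qquad(s\ge3).
\]

\emph{Step 5: recursion.} Pairing \eqref{decomp} with $-P_{t-s_\ell}\mu$ gives
\[
\nu(t)\le\sum_{j=0}^\ell\epsilon_j\,\nu(t-s_j)+2\sqrt n\,e^{-D/128}\qquad(t\ge4).
\]
Let $\gamma=2^\ell/(10\ell)$. Then $\gamma s_j\le2^j/(20\ell)$, and so $\sum_j\epsilon_je^{\gamma s_j}\le4/5$. Induction over intervals of length $s_0$ shows that $\nu(t)\le e^{-\gamma(t-4)}+10\sqrt n\,e^{-D/128}$ for all $t\ge0$. Take $t=5$ and note that $\gamma\ge c'D/\log^2D$.
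\end{proof}

\section{A pseudoexpectation that beats the optimum}\label{lower}
Let $\alpha<1$, and fix $0<\kappa<\min\{\alpha/8,(1-\alpha)/2000\}$. Set
\[
\ell=\lfloor\kappa\log_2q\rfloor,\quad K=2^\ell,\quad t_k=2^k\varphi\sqrt{\log q},\quad m=\lfloor q\varphi t_0/2\rfloor,\quad d=\lfloor m/K^{31}\rfloor.
\]
Then $m=q^{1-\alpha+o(1)}$, $K\le m^{1/1000}$, and $t_\ell\le q^{-\alpha/4}$. Let $\Lambda$ be the set of integers in $[\ell/2,\ell]$.

Consider disjoint index sets $S_k$ of size $2^km$ for $k\in\{0\}\cup\Lambda$. Put $U=\bigcup_{k\in\Lambda}S_k$, so that $|U|\le2Km$. Let $\rho=e^{-5}$ and $\eta=\rho/100$. For $j\in S_k$ with $k\in\Lambda$, define
\[
p_j=p^{(k)}:=\frac{\eta^24^{-k}}{\sqrt{\log q}},\qquad w_j=\sqrt{p_j(1-p_j)}.
\]
We parametrize the flip variables by $b_i=(1+\xi_i)/2$ on $S_0$ and $b_j=p_j+w_j\zeta_j$ on $U$. The \emph{product law} makes these variables independent, with $\E b_i=1/2$ and $\E b_j=p_j$. Under it, $\xi_i$ and $\zeta_j$ have mean zero and variance one.

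Let $\mathcal L$ be the set of pseudoexpectations of order $d$ in these variables such that
\begin{equation}\label{nice}
\sum_jL(\zeta_j)^2\le m^{2/3},\qquad\sum_{i,j}L(\zeta_j\xi_i)^2\le m^{4/3}.
\end{equation}
For $Z\in\R^{U\times S_0}$, define
\[
\Psi(Z)=\max_{L\in\mathcal L}\sum_{i,j}w_jZ_{ji}L(\zeta_j\xi_i),\qquad\Theta=\rho\sqrt m\sum_jw_j.
\]
The product law belongs to $\mathcal L$, so $\Psi\ge0$. Moreover,
\begin{equation}\label{theta}
\Theta\ge\tfrac12\rho\eta|\Lambda|\,m^{3/2}(\log q)^{-1/4}\ge m^{3/2}.
\end{equation}

\subsection{Fixed index sets}
The sets will eventually depend on $J$. The next bound is strong enough to allow this.

\begin{proposition}\label{fixed}
If $Z$ has independent standard Gaussian entries, then $\Prob(\Psi(Z)<\Theta/4)\le\exp(-c'm^{5/3})$.
\end{proposition}
\begin{proof}
By \eqref{nice}, $\Psi$ is $m^{2/3}$-Lipschitz. In view of \eqref{theta} and Gaussian concentration, it suffices to show that $\E\Psi\ge\Theta/3$.

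\emph{Step 1: the candidate.} Define a planted law as follows. Draw $(\xi,\zeta)$ from the product law. Then draw the rows $Z_j$ independently, as standard Gaussian vectors conditioned on $Z_j^\T\xi=\sqrt m\,\zeta_j$. Let $\mathsf h_a$ be the orthonormal Hermite polynomials, and let $D=\lfloor m/K^{30}\rfloor$. For a function $F(\xi,\zeta)$, put
\[
\mu_F(Z)=\sum_{|a|\le2D}\E_{\rm pl}[F\,\mathsf h_a]\,\mathsf h_a(Z),\qquad Y_F=P_5\mu_F.
\]
Let $y=\one-2b$, and let $\mu$ be the matrix with entries $\mu_{y^Ay^{A'}}$ for $|A|,|A'|\le d$. If $v(y)$ is the vector of these monomials and $\deg B\le D$, then $\E\langle\mu,BB^\T\rangle=\E_{\rm pl}\|B^\T v(y)\|^2\ge0$. So Theorem~\ref{thm:noise} applies to $\mu$.

\emph{Step 2: second moments.} Let $F=F_0(\xi)\prod_jF_j(\zeta_j)$. Put $R=\xi^\T\xi'/m$, where $\xi'$ is an independent copy of $\xi$. Given $(\xi,\zeta)$, the planted mean of $\exp(u^\T Z_j-\|u\|^2/2)$ is $\exp(s\zeta_j-s^2/2)$ with $s=u^\T\xi/\sqrt m$. Comparing coefficients gives
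\begin{equation}\label{replica}
\E\mu_F^2=\sum_{k\le2D}\E\big[F_0(\xi)F_0(\xi')R^k\big]\;[z^k]\prod_{j\in U}\sum_{r\ge0}z^r\big(\E F_j(\zeta_j)\mathsf h_r(\zeta_j)\big)^2,
\end{equation}
where $[z^k]$ extracts a coefficient. We use $|\mathsf h_r(\zeta_j)|\le(1+|\zeta_j|)^r\le K^{2r}$ and Khintchine's bound $(\E R^{2k})^{1/2}\le(2k/m)^{k/2}$.

Let $a_k$ be the coefficient of $z^k$ in the product of the factors with $F_j=1$. These factors have no terms of degree one or two, so $a_0=1$ and $a_1=a_2=0$. Evaluating the product at $z=K^{-4}(k/(2Km))^{1/3}$ gives $a_k\le(e^2K^4(2Km/k)^{1/3})^k$. Hence
\[
\sum_{k=1}^{2D}a_k(2k/m)^{k/2}\le\sum_{k=3}^{2D}(CK^{26}k/m)^{k/6}=O(K^{13}m^{-1/2}).
\]
By Cauchy--Schwarz, $\E|R|^{k+r}\le(2k/m)^{k/2}(2r/m)^{r/2}$, so the remaining factors can be estimated separately.

A factor with $F_j=\zeta_j$ has no constant term, and its coefficient of $z^r$ is at most $K^{4r+4}$. Summing \eqref{replica} over $F_0=\xi_i$ introduces the extra factor $mR$. For an entry of $\mu$, at most $2d$ of the $F_j$ differ from $1$, and all are bounded by one. The product of those factors has coefficients at most $2^{2d+r}K^{4r}$. In each case the sum over $r\le2D$ is bounded by a constant times its first term. As $P_5$ is a contraction and $\E Y_1=1$, we conclude that
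\begin{equation}\label{moments}
\begin{aligned}
\E(Y_1-1)^2&\le CK^{13}m^{-1/2},&\qquad\E\sum_jY_{\zeta_j}^2&\le CK^9m^{1/2},\\
\E\sum_{i,j}Y_{\zeta_j\xi_i}^2&\le CK^9m,&\|\mu\|_{L^2}&\le q^{Cd}.
\end{aligned}
\end{equation}

\emph{Step 3: feasibility.} We have $d\log q=o(D/\log^2D)$. By Theorem~\ref{thm:noise}, \eqref{moments}, and Markov's inequality, the following hold outside an event $\mathcal B$ of probability at most $m^{-1/7}$:
\[
P_5\mu\succeq-\tfrac1qI,\qquad|Y_1-1|\le\tfrac12,\qquad\sum_jY_{\zeta_j}^2\le\tfrac1{10}m^{2/3},\qquad\sum_{i,j}Y_{\zeta_j\xi_i}^2\le\tfrac1{10}m^{4/3}.
\]
The uniform expectation $\E_0$ on the cube has moment matrix $I$. It satisfies $|\E_0\zeta_j|\le K^2$ and $\E_0\zeta_j\xi_i=0$. Outside $\mathcal B$, the functional
\[
L(F)=\frac{Y_F+q^{-1}\E_0F}{Y_1+q^{-1}}
\]
therefore belongs to $\mathcal L$.

\emph{Step 4: the value.} Put $V=\sum_{i,j}w_jZ_{ji}Y_{\zeta_j\xi_i}$. Then $\E V=\rho\sum_jw_j\E_{\rm pl}[\zeta_jZ_j^\T\xi]=\Theta$. Also $|V|\le\|Z\|_2\sqrt m\,(\sum_{i,j}Y_{\zeta_j\xi_i}^2)^{1/2}$, and $(\E\|Z\|_2^4)^{1/4}\le C\sqrt{Km}$. H\"older's inequality gives
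\[
\E\big[|V|\one_{\mathcal B}\big]\le CK^5m^{3/2-1/28}=o(\Theta).
\]
Outside $\mathcal B$ we have $\Psi\ge\max\{V,0\}/2$. Thus $\E\Psi\ge\Theta/3$.
\end{proof}

\subsection{Index sets chosen by the optimum}
\begin{proof}[Proof of Theorem~\ref{main}(ii)]
For fixed sets $S_k$ and fixed signs $x_i$ on their union, the matrix $(\sqrt q\,x_jW_{ji}x_i)_{j\in U,i\in S_0}$ is standard Gaussian. There are at most $(2q)^{3Km}$ such choices. By Proposition~\ref{fixed}, with probability tending to one, $\Psi\ge\Theta/4$ for all of them.

Since $\sum_k\varphi/t_k=O(1/\sqrt{\log q})$, Proposition~\ref{prop:count}(ii) shows that, with probability tending to one, $N(t_k)\ge3\cdot2^km$ for all $0\le k\le\ell$. We work on these events and assume \eqref{norm}.

Choose the sets greedily, so that $h_j\le t_k$ on $S_k$ and no set contains the index $1$. Let $G=\tW_{U,S_0}$, and let $L\in\mathcal L$ attain $\Psi(\sqrt q\,G)$. Fixing all other variables at their values in $x^\star$ makes $L$ feasible for \eqref{mom}. We show that $L(f)<0$. Put
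\[
\Gamma=\sum_{k\in\Lambda}t_kp^{(k)}|S_k|=\eta^2|\Lambda|m\varphi\asymp m\varphi\log q.
\]

\emph{The cost.} Since $p^{(k)}|S_k|\ge m^{2/3}$, \eqref{nice} gives $\|L(b_{S_k})\|\le2p^{(k)}|S_k|^{1/2}$ for $k\in\Lambda$. Hence
\begin{equation}\label{cost}
\sum_{k\in\Lambda}t_kL(|b_{S_k}|)\le2\Gamma,\qquad L(h^\T b)\le2\Gamma+mt_0=(2+o(1))\Gamma.
\end{equation}

\emph{The gain.} We have $\tJ-\tW\succeq-\frac\lambda qI$ and $\lambda/q=o(t_0)$. So $L(b^\T\tJ b)\ge L(b^\T\tW b)-o(\Gamma)$. With $p=(p_j)_{j\in U}$,
\[
L(b^\T\tW b)=\frac{\Psi(\sqrt q\,G)}{\sqrt q}+L(b_U^\T\tW b_U)+L(b_{S_0}^\T\tW b_{S_0})+L(b_U)^\T G\one+p^\T G\,L(\xi).
\]
As $m/q\ge\varphi^2\sqrt{\log q}/4$, \eqref{theta} shows that the first term is at least $\rho\eta|\Lambda|m\varphi/16\ge6\Gamma$.

For the second term, apply Lemma~\ref{weighted} with weight $t_k$ on $S_k$, $\psi=\varphi$, and $a_{\min}=\sqrt K\,t_0$. With \eqref{cost}, this bounds the term by $o(\Gamma)$. By \eqref{norm}, the third term has absolute value at most
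\[
Cm\sqrt{m\log q/q}=O\big(m\varphi(\log q)^{3/4}\big)=o(\Gamma).
\]
Finally, $\|L(\xi)\|\le\sqrt m$. So \eqref{norm} bounds the last two terms by
\[
C\sum_{k\in\Lambda}p^{(k)}|S_k|\sqrt{m\log q/q}=o(\Gamma),
\]
because $\sqrt{m\log q/q}=o(t_k)$ uniformly in $k\in\Lambda$.

Substituting into \eqref{gap} gives $L(f)\le-(4-o(1))\Gamma<0$. Hence the relaxation is not exact at order $d$, nor at any smaller order. Since $d=q^{1-\alpha-31\kappa+o(1)}$ and $\kappa$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Conclusions and future work}\label{concl}
In both models, with $0<\alpha<1$ fixed, the exactness order is $q\varphi^2$ up to a factor $q^{o(1)}$, where $\varphi$ measures the density of weakly held variables at the optimum. Strict complementarity does not change the exponent. In this range, the rank-one hypothesis of the locking theorem in \cite{WHX} fails with high probability at every fixed order and holds from order $q^{1-\alpha+o(1)}$ onward. Three questions remain.

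\begin{itemize}
\item \emph{Finer estimates.} Theorem~\ref{main} is asymptotic and needs a fixed $\alpha>0$. It does not cover a bounded signal-to-noise ratio, nor the unscaled linear term used in the experiments of \cite{WHX}. Is the exactness order within a constant factor of $q\varphi^2$ when $\alpha<1$?
\item \emph{Rank below the exactness order.} We exclude rank one. How does the optimal rank grow with $q$ in the inexact regime?
\item \emph{Unit-modulus variables.} For complex quadratic programs the optimum responds continuously to perturbations, so the count of Section~\ref{count} needs a different form. What is the corresponding exponent?
\end{itemize}

\end{document}
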